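\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rev}{rev}
\DeclareMathOperator{\lcm}{lcm}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Short proofs for in-place permuting and perfect shuffling\\ in two rounds of swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yang, Ellis, Mamakani and Ruskey counted the factorizations of a cycle into two involutions, and gave two methods for performing the $k$-way perfect shuffle of $N$ elements in two rounds of swaps. We give short proofs of these results. In each case the factorization comes from the same one-line identity in an abelian group.

With unit-cost arithmetic, the time is $O(N)$ when $N$ is a power of $k$ and $O(N\log N)$ when $N$ is a multiple of $k$. The extra space is $O(\log N)$ bits rather than $O(\log^2 N)$. A supplementary argument achieves $O(N)$ time, in the same space, for every multiple of $k$.
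\end{abstract}

\noindent
\textbf{keywords: }{Perfect shuffle, permutation, involution, in-place algorithm.}

\section{Introduction}

An array can be reversed by one \emph{round} of swaps, that is, by exchanging the entries in some disjoint pairs of positions. Two rounds suffice for any permutation. The difficulty is to find the pairs quickly when there is no room to store them.

Let $N=kM$ with $k\ge2$, and put $m=N-1$. The \emph{$k$-way perfect shuffle} $\sigma$ fixes position $m$ and sends position $x$ to $kx \bmod m$ for $0\le x<m$. Equivalently, it transposes a $k\times M$ matrix stored by rows. For $k=2$ and $M=4$ its effect is
\begin{center}
\textbf{p q r s P Q R S $\rightarrow$ p P q Q r R s S}.
\end{center}

For $k=2$, linear-time in-place algorithms were given by Ellis and Markov \cite{EM}, who applied theirs to merging, and by Jain \cite{Jain}. Pall and Seiden \cite{PS} analysed the cycles for general $k$. Ellis, Fan and Shallit \cite{EFS}, working with the modulus $N+1$, found one position in each cycle in $O(N)$ time and $O(\log^2N)$ space.

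Yang, Ellis, Mamakani and Ruskey \cite{YEMR} used rounds of swaps instead of following cycles. Their main results are these.
\begin{itemize}
\item[(A)] An $n$-cycle with $n>2$ has exactly $n$ factorizations into two involutions, and every permutation has at least one.
\item[(B)] If $N$ is a power of $k$, then $\sigma$ can be performed in two rounds, in $O(N)$ time and $O(\log^2N)$ space. The space is $O(\log N)$ if $k=2$ and a population count instruction is available.
\item[(C)] If $N$ is a multiple of $k$, then $\sigma$ can be performed in two rounds, in $O(N\log N)$ time and $O(\log^2N)$ space.
\end{itemize}

We prove (A), (B) and (C) in Sections 2, 3 and 4. The involutions are those of \cite{YEMR}, where each factorization has its own verification. Here one identity, equation \eqref{eq:key}, is applied in turn to the points of a cycle, to the digit places of an index, and to the reduced fractions with a given denominator.

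The largest saving is in (C), where the two chains of gcd and congruence calculations in \cite{YEMR} are no longer needed. In (B) the update formula, the table of powers and the special instruction are replaced by a counter. For (A) a short folklore proof already exists, and we only shorten it slightly. Section 4.1, which is not needed for (A)--(C), removes the factor $\log N$ from the time in (C).

As in \cite{YEMR}, a swap, assignment, comparison or arithmetic operation costs one step. Our arithmetic is addition, subtraction, multiplication and division with remainder, on integers of $O(\log N)$ bits. Space means the number of bits used outside the array.

\section{General permutations}

A permutation $S$ is an \emph{involution} if $S^2$ is the identity, so the involutions are exactly the permutations performed by one round. Products are read from right to left.

In an abelian group define $I_r(x)=rx^{-1}$. Then
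\begin{equation}\label{eq:key}
I_r(I_s(x))=r(sx^{-1})^{-1}=rs^{-1}x .
\end{equation}
Taking $s=r$ shows that $I_r$ is an involution. Taking $s=1$ shows that multiplication by $r$ is the product of two involutions. In the additive group $\Z_n$ the maps are the familiar reflections $I_a(x)=a-x$, and $I_aI_{a-1}$ is the shift $x\mapsto x+1$. Burnette and Schmutz \cite{BS} write the factors of a cycle in this form.

The count below is proved in \cite{YEMR} by deducing the transpositions one after another, and by Petersen and Tenner \cite{PT} using two-coloured graphs. The shortest earlier proof known to us is the folklore one, written out in \cite[proof of Lemma 5.6]{Sh}. It observes that the permutations which conjugate a cycle to its inverse form a coset of its centralizer, identifies that centralizer, and recognises a dihedral group. We start from the same conjugacy relation, but evaluating it at a point makes those three steps unnecessary.

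\begin{theorem}\label{thm:cycle}
Let $C$ be an $n$-cycle on $n\ge1$ points. There are exactly $n$ ordered pairs $(S,T)$ of involutions of these points with $C=ST$.
\end{theorem}

\begin{proof}
Label the points by $\Z_n$ so that $C(x)=x+1$. If $C=ST$, then $S=CT$ and $T=SC$, so $S(x)=S(x+1)+1$. Hence $x+S(x)$ is a constant $a$, which means that $S=I_a$ and $T=SC=I_{a-1}$. By \eqref{eq:key}, each of the $n$ values of $a=S(0)$ does give a factorization.
\end{proof}

\begin{corollary}
Any permutation of a finite set can be performed in two rounds of swaps.
\end{corollary}

\begin{proof}
Label each cycle as above. Apply $I_{-1}$ on all the cycles at once, and then $I_0$.
\end{proof}

\section{Computing perfect shuffles when $N$ is a power of $k$}

Let $N=k^n$ and write each position $x$ with $n$ digits in base $k$. Let $\rev(x)$ be the number with the same digits in the opposite order. We maintain $j=\rev(x)$ in a counter whose carries run from left to right. This device is standard in programs for the fast Fourier transform and is usually credited to Gold and Rader \cite{GR}. The array is $A$.

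\begin{tabbing}
xxx \= xxx \= xxx \= \kill
\textsc{Round}$(r)$ \\
\> $j:=0$ \\
\> \textbf{for} $x:=0$ \textbf{to} $m-1$ \textbf{do} \\
\> \> $y:=rj \bmod m$; \textbf{if} $x<y$ \textbf{then} swap $A[x]$ and $A[y]$ \\
\> \> $w:=N/k$ \\
\> \> \textbf{while} $j\ge(k-1)w$ \textbf{do} $\{\,j:=j-(k-1)w$; $w:=w/k\,\}$ \\
\> \> $j:=j+w$
\end{tabbing}

\begin{theorem}\label{thm:power}
If $N=k^n$ with $k\ge2$ and $n\ge1$, then \textsc{Round}$(1)$ followed by \textsc{Round}$(k)$ performs $\sigma$ in two rounds of swaps, in $O(N)$ time and $O(\log N)$ space.
\end{theorem}

\begin{proof}
Since $k^n\equiv1\pmod m$, the shuffle moves the digit in place $t\in\Z_n$ to place $t+1$. By \eqref{eq:key} this shift of the places is $I_0I_{-1}$, and $I_{-1}$ reverses them. Thus $\sigma$ is the involution $\rev$ followed by the involution $\sigma\circ\rev$. Both fix $m$, and on $x<m$ they are $x\mapsto r\rev(x)\bmod m$ for $r=1$ and $r=k$.

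The last three lines of \textsc{Round} clear the leading digits $k-1$ of $j$ and increase the next digit, which exists because $x<m$. This mirrors adding $1$ to $x$, so $j=\rev(x)$ at the start of each iteration. The \textbf{while} loop makes one step per carry, and there are at most $N/k+N/k^2+\cdots\le N$ carries. Only a fixed number of integers is stored.
\end{proof}

\section{An approach by fractions, valid for any multiple of $k$}

We now label position $x<m$ by the fraction $x/m$ in lowest terms. Grouping the positions by denominator, or equivalently by $\gcd(x,m)$, is a standard step in describing the cycles of the shuffle \cite{PS,EFS}. For our purpose that step is enough, because \eqref{eq:key} does not require the group to be cyclic. Write $\Z_b^*$ for the group of units modulo $b$, with $\Z_1^*=\{0\}$.

\begin{theorem}\label{thm:general}
If $N$ is a multiple of $k\ge2$, then $\sigma$ can be performed in two rounds of swaps, in $O(N\log N)$ time and $O(\log N)$ space.
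\end{theorem}

\begin{proof}
The labels are the fractions $a/b$ with $b\mid m$ and $a\in\Z_b^*$. Since $k$ is coprime to $m$, the shuffle keeps $b$ and multiplies $a$ by $k$ in $\Z_b^*$. By \eqref{eq:key} it is therefore $J_kJ_1$, where $J_r$ is the involution
\[
J_r:\ \frac ab\ \longmapsto\ \frac{ra^{-1}\bmod b}{b}.
\]
For $r=1$ and then $r=k$, run through $x=0,\ldots,m-1$ and swap positions $x$ and $J_r(x)$ whenever $x<J_r(x)$. Euclid's algorithm reduces $x/m$ and inverts $a$ in $O(\log N)$ steps, storing a fixed number of integers.
\end{proof}

For example, if $N=16$ and $k=2$, then position $6$ has label $2/5$. The first round sends it to $3/5$ and the second to $4/5$, which is position $12$.

This completes the proofs of (A), (B) and (C).

\subsection{Modification to obtain linear time}

For $k=2$ and every even $N$, linear time is obtained in \cite{YEMR} by preliminary rotations, at the cost of further rounds. We can keep to two rounds and allow any $k$. We do not know of an earlier linear-time algorithm that uses only $O(\log N)$ space for unrestricted $k$.

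Like \cite{PS,EFS}, we use the structure of the groups $\Z_b^*$. We need it for just one prime, which keeps the space small. The following textbook facts will be used.
\begin{itemize}
\item[(i)] If $g$ is a primitive root of an odd prime $p$, then some $h\in\{g,g+p\}$ has $h^{p-1}\not\equiv1\pmod{p^2}$, and any such $h$ generates $\Z_{p^j}^*$ for all $j\ge1$ \cite[Chapter 4]{IR}.
\item[(ii)] For $j\ge2$, the group $\Z_{2^j}^*$ is the disjoint union of $\langle5\rangle$ and $-\langle5\rangle$ \cite[Chapter 4]{IR}.
\item[(iii)] Chebyshev's bound: $\log\lcm(1,\ldots,q)=O(q)$ \cite[Chapter XXII]{HW}.
\end{itemize}

\begin{theorem}\label{thm:linear}
If $N$ is a multiple of $k\ge2$, then $\sigma$ can be performed in two rounds of swaps, in $O(N)$ time and $O(\log N)$ space. The implied constants do not depend on $k$.
\end{theorem}

\begin{proof}
We may assume $m>1$. By trial division find the largest prime power $q=p^e$ dividing $m$, and put $c=m/q$. Then $m$ divides $\lcm(1,\ldots,q)$, so $\log m=O(q)$ by (iii).

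Each position $x<m$ is $(cy+qz)\bmod m$ for a unique $(y,z)\in\Z_q\times\Z_c$, and $\sigma$ multiplies both coordinates by $k$. The construction of $J_r$ works for any modulus coprime to $k$. Using it for $q$ and for $c$, we may take the two rounds to be
\[
(y,z)\mapsto(J_r(y),J_r(z)),\qquad r=1,\ \text{then } r=k.
\]
For each $z$, compute $J_r(z)$ by Euclid's algorithm. Then list the $q$ pairs $(y,J_r(y))$, swapping whenever a position is smaller than its partner. If the listing takes $O(q)$ time, then a round takes $O(c(\log m+q))=O(m)$ time.

For the listing, take $h$ from (i), or $h=5$ if $p=2$, and compute $h^{-1}\bmod q$ once. List the pair $(0,0)$. For each denominator $b=p,p^2,\ldots,q$, start from $(a,a')=(1,r)$ and repeat
\[
(a,a'):=(ha,\,h^{-1}a')\bmod b
\]
until $a$ returns to its starting value. If $4\mid b$, do the same from $(-1,-r)$. By (i) and (ii), $a$ takes each value in $\Z_b^*$ once, while $aa'\equiv r\pmod b$ throughout. So the pairs $(qa/b,\,qa'/b)$ are the remaining ones required, and each costs $O(1)$ steps.

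It remains to find, once, a primitive root $g$ when $p$ is odd. Obtain by trial division, one at a time, the prime powers $\ell^f$ that exactly divide $p-1$. For each, the solutions of $u^{(p-1)/\ell}=1$ form a proper subgroup $H$ of $\Z_p^*$. Find the least positive $u\notin H$, testing candidates by repeated squaring. Then $u^{(p-1)/\ell^f}$ has order $\ell^f$, and we take $g$ to be the product of these elements, accumulated as they are found.

The classical argument for the least quadratic non-residue bounds this search. If $t=\lceil p/u\rceil$, then $0<tu-p<u$, so $tu\in H$ and $t\notin H$. Hence $u\le t<p/u+1$, which gives $u<\sqrt p+1$. Thus $g$ is found in $O(\sqrt p\log^2p)=O(m)$ steps. Every stage stores only a fixed number of integers.
\end{proof}

\section{Final Remarks}

The proofs of (A)--(C) use only the cycle decomposition, equation \eqref{eq:key}, counting in base $k$ and Euclid's algorithm. The bounds of Theorem \ref{thm:linear} contain both (B) and (C), but its proof needs facts (i)--(iii). It would be pleasant to reach the same bounds without primitive roots.

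\end{document}
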